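# CLOSURES OF CONVEX PROGRAMS BY ONE SEPARATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair, Borwein and Jeroslow proved that a convex program in $R^n$, with any number of constraints, has the same value as its closure, provided some feasible point of finite cost is relatively interior to the constraint set and to the domain of each function that is not closed. We prove this from the definitions. One inequality, obtained by separating a point from an epigraph, handles the objective, the functional constraints and the set constraint. The Accessibility Lemma and the continuity properties of convex functions are not used.

**Key Words:** (1) Convex programming; (2) Closure; (3) Separation.

---

Let $f$ be a real convex function on a nonempty convex set $D\subseteq R^n$. By a *minorant* of $f$ we mean an affine function $a$ on $R^n$ with $a\le f$ on $D$. Put

$$
\mathrm{cl}(f)(x)=\sup\{a(x)\mid a \text{ is a minorant of } f\},\qquad x\in \mathrm{cl}(D). \tag{1}
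$$

We give $f$ the value $+\infty$ off $D$, and $\mathrm{cl}(f)$ the value $+\infty$ off $\mathrm{cl}(D)$. Thus $\mathrm{cl}(f)\le f$, and $f$ is called *closed* when equality holds everywhere. The interior of $D$ in its affine hull is written $\mathrm{relint}(D)$.

Take a convex set $K\subseteq R^n$, an arbitrary index set $H$, and convex functions $f_h:D_h\to R$ for $h\in\{0\}\cup H$. We compare the values

$$
v(P)=\inf\{f_0(x)\mid x\in K,\ f_h(x)\le 0 \text{ for } h\in H\}, \tag{P}
$$

$$
v(P')=\inf\{\mathrm{cl}(f_0)(x)\mid x\in \mathrm{cl}(K),\ \mathrm{cl}(f_h)(x)\le 0 \text{ for } h\in H\}. \tag{P$'$}
$$

Their equality leads to the limiting Lagrangean of Duffin [4] and Jeroslow [5]. Blair, Borwein and Jeroslow [1] established it under condition (2) below, by joining a feasible point of (P′) to a fixed feasible point of (P). Their argument is brief, but it quotes three facts:

(i) a segment from $\mathrm{relint}(D)$ to $\mathrm{cl}(D)$ stays in $\mathrm{relint}(D)$, except possibly at its far end (the Accessibility Lemma);

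(ii) $\mathrm{cl}(f)=f$ on $\mathrm{relint}(D)$;

(iii) a finite convex function on a closed segment is upper semicontinuous.

The textbook rules for closures of intersections and suprema [8, Theorems 6.5 and 9.4] use the same segment. For functions, that route goes through the formula for the closure as a limit along a segment [8, Theorem 7.5]. This formula rests on (i) and on a description of the relative interior of an epigraph, and a separation argument [8, Theorem 12.1] is still needed to connect it with (1). The recent Banach space results of Correa, Hantoute and López [3] assume Slater and continuity conditions, and so do not cover the theorem of [1].

This note shows that the separation argument alone is enough. We keep the segment of [1], and use none of (i)–(iii). Since separation is itself often deduced from (i), as in [7, Lemmas 4.4 and 4.6], we include its classical proof by compactness (see [6, Chapter 3]). Separating from an epigraph and ruling out a vertical hyperplane is also classical, being the usual construction of subgradients [2, Section 1.2]. The saving comes from doing this at a point of the segment *without first showing that the point is in the relative interior of the domain, or in the domain at all*.

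**THEOREM** (Blair, Borwein and Jeroslow [1]): *Put $H'=\{h\in\{0\}\cup H\mid f_h \text{ is not closed}\}$. If some $x_0\in D_0$ satisfies*

$$
x_0\in\mathrm{relint}(K),\qquad x_0\in\mathrm{relint}(D_h)\ \text{ for } h\in H',\qquad f_h(x_0)\le 0\ \text{ for } h\in H, \tag{2}
$$

*then $v(P)=v(P')$.*

(That the objective is defined at $x_0$ is tacit in [1]. It is automatic if $K\subseteq D_0$ or $0\in H'$, and the example at the end shows that the statement is false without it.)

**PROOF:** *Step 1. If a nonempty convex set $C\subseteq R^m$ misses the origin, then some linear function is nonnegative on $C$ and positive somewhere on $C$.*

Let $U$ be the unit sphere of the linear span of $C$. Given a nonempty finite set $F\subseteq C$, let $p$ be a point of least norm in its convex hull. Then $p\in C$, so $p\ne0$. For $c\in F$, the function $|p+t(c-p)|^2$ on $0\le t\le 1$ is least at $t=0$, whence $p\cdot c\ge p\cdot p>0$. The vectors $p/|p|$ thus show that the closed sets $\{u\in U\mid u\cdot c\ge0\}$, $c\in C$, have the finite intersection property. By compactness they have a common point $u$. As a nonzero vector in the span of $C$, it is not orthogonal to all of $C$.

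*Step 2. Let $f:D\to R$ be convex and $x_0\in D$. Suppose that $f$ is closed or that $x_0\in\mathrm{relint}(D)$. Then for $x\in\mathrm{cl}(D)$, $0<\lambda<1$ and $y=\lambda x+(1-\lambda)x_0$,*

$$
f(y)\le\lambda\,\mathrm{cl}(f)(x)+(1-\lambda)f(x_0). \tag{3}
$$

For every minorant $a$, the number $a(y)=\lambda a(x)+(1-\lambda)a(x_0)$ is at most the right side of (3). If $f$ is closed, this proves (3), since $y\in\mathrm{cl}(D)$. If $x_0\in\mathrm{relint}(D)$, it suffices to find, for each real $r<f(y)$, a minorant with $a(y)=r$. Here $f(y)=+\infty$ is allowed.

The convex set $\{(z-y,\,s-r)\mid z\in D,\ s\ge f(z)\}$ misses the origin. Step 1 gives a linear function $(w,b)$ on $R^n\times R$ such that, with $g(z)=w\cdot(z-y)$,

$$
g(z)+b(s-r)\ge0\qquad\text{for } z\in D,\ s\ge f(z), \tag{4}
$$

with strict inequality at some such pair $(z_1,s_1)$. Taking $s$ large shows $b\ge0$.

Suppose $b=0$. Then $g(z_1)>0$, and $g\ge0$ on $D$, hence on $\mathrm{cl}(D)$. From

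$$
0=g(y)=\lambda g(x)+(1-\lambda)g(x_0) \tag{5}
$$

we get $g(x_0)=0$. But for small $\varepsilon>0$ the point $x_0-\varepsilon(z_1-x_0)$ lies in $D$, and there $g$ equals $-\varepsilon g(z_1)<0$, a contradiction.

So $b>0$, and (4) with $s=f(z)$ says that $a=r-g/b$ is a minorant. It has $a(y)=r$, which proves (3).

*Step 3. The values agree.*

Since $\mathrm{cl}(f_h)\le f_h$ and $K\subseteq\mathrm{cl}(K)$, we have $v(P')\le v(P)$. Conversely, take $x$ feasible in (P′) with $\mathrm{cl}(f_0)(x)<+\infty$, and let $y$ be as in Step 2. For the zero function on $K$, whose closure is zero on $\mathrm{cl}(K)$, inequality (3) gives $y\in K$. For $f_h$, $h\in H$, it gives $f_h(y)\le0$. For $f_0$ it therefore gives

$$
v(P)\le f_0(y)\le\lambda\,\mathrm{cl}(f_0)(x)+(1-\lambda)f_0(x_0).
$$

Let $\lambda\to1$ on the right, and take the infimum over $x$.

Q.E.D.

**REMARK 1:** When $K$ is closed, so is the zero function on $K$. The first condition in (2) may then be relaxed to $x_0\in K$, with no change in the proof. This is the variant [1, (4)].

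**REMARK 2:** Any proof of the theorem must produce minorants, because the case $H=\emptyset$, $K=\{x_0\}$ is exactly fact (ii). With $x=x_0$, Steps 1 and 2 reduce to the usual separation proof of that fact. To allow a general $x$, they need only the identity for $a(y)$ at the start of Step 2 and the same identity (5) for $g$. Thus the proof of just one of the three facts quoted in [1], with these two lines added, replaces all three. It also removes the need for different arguments for $K$, for the constraints and for the objective.

Finally, we show why $x_0$ must be understood to lie in $D_0$. In $R^2$ take $H=\emptyset$ and

$$
K=\{(\xi,\eta)\mid\eta>0\}\cup\{(1,0)\},\qquad D_0=[0,1]\times\{0\},\qquad f_0(\xi,0)=\xi. \tag{6}
$$

The set $K$ is convex and $f_0$ is closed, so $H'=\emptyset$ and the point $x_0=(0,1)\notin D_0$ satisfies (2). However, $K\cap D_0=\{(1,0)\}$ while $\mathrm{cl}(K)\supseteq D_0$. Hence $v(P)=1$ and $v(P')=0$.
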